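# Finite-State Language Recognition from Stochastic Input: One Window per State

Claude

*Autonomous unpublished manuscript*

**Abstract**

The window-based recognizer of Kapur and Bilardi notices that a string is missing from a stochastic text by waiting for the strings of the language one at a time. It keeps a single bit of information about the text. We ask how soon an omission can be noticed by an arbitrary recognizer with $K$ states and a clock. For distributions $p$ in a class that includes Zipf's laws, the best possible deadline for the $i$th string is shown to be

$$(1+o(1))\,\frac{\ln i}{K-1}\sum_{j\le i}\frac1{p_j}.$$

Thus the original scheme is asymptotically optimal for one bit, leading constant included, and $m$ bits are $2^m-1$ times as fast as one. The lower bound holds for randomized recognizers that know the distributions exactly and may overlook an omission with vanishing probability. It follows from a theorem, valid for every distribution, that extracts a schedule of windows from any finite-state recognizer. The same method shows that a coupon collector with few states needs $(1+o(1))\,n^2\ln n/(K-1)$ draws to verify that all $n$ coupons occur.

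## 1 Introduction

A learner in Gold's paradigm [Gol67] sees only strings that belong to the target language. A guess that is too large is therefore never contradicted, and this severely restricts the families that can be learned [Ang80]. When the strings are drawn at random, the long absence of a string becomes evidence against the guess, and many more families are learnable [Ang88].

Kapur and Bilardi [KB92] gave a very economical way to use this evidence. Their *recognizer* for a language goes through its strings $x_1,x_2,\ldots$ in order. It waits for $x_j$ during a *window* of $\lambda_j$ inputs, and raises an alarm if $x_j$ does not come. If $x_j$ has probability $p_j$, windows slightly longer than $(\ln j)/p_j$ produce only finitely many false alarms. Apart from its place in the schedule, the recognizer remembers one bit: whether the awaited string has been seen.

This economy makes the recognizer slow. The absence of $x_i$ is noticed only after about $\sum_{j\le i}(\ln j)/p_j$ inputs, because every occurrence of a string outside its own window is ignored. Could a cleverer use of one bit do better? How much would a few more bits help?

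In this work, we answer both questions. For nonincreasing distributions with $p_{2i}\ge cp_i$, no use of one bit improves even the leading constant. With $K$ states, the delay can be divided by $K-1$ and by no more. Hence $m$ bits give a speed-up of $2^m-1$, whereas $m$ parallel copies of the recognizer give only $m$. We also prove, for all distributions, a converse to the analysis in [KB92]: every finite-state recognizer that never overlooks an omission determines windows that satisfy the summability condition of that paper.

Testing with finitely many states and a clock goes back to Cover [Cov69]; see [BOS23] for a survey. The closest earlier result is due to Raz and Zhan [RZ20]. They proved that a zero-error collector of $n$ equally likely coupons, with $S$ bits and $T$ draws, has $T(S+\log n)=\Omega(n^2)$. Dinur [Din24] obtained quadratic tradeoffs, up to logarithmic factors, for bounded-error computation in their model. For constant memory, the bound of [RZ20] is $\Omega(n^2/\log n)$. We replace it with the exact asymptotic value, for one-sided and for two-sided error. Memory limits have also been studied for uniformity testing [DGKR19], and for generation and identification from adversarial texts [KMSV26]. We know of no earlier work on the optimality of the window-based scheme.

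In Section 2, we define the model. In Section 3, we construct a recognizer that keeps $K-1$ windows open with $K$ states. Section 4 reproves, in the form we need, a theorem of Brody and Verbin [BV10] and Steinberger [Ste13] on small perturbations of Markov chains. Section 5 contains the main argument, which extracts windows from an arbitrary recognizer. In Section 6, we show that the two bounds match.

## 2 Model

Let $L=\{x_1,x_2,\ldots\}$ be an infinite language and $p$ a distribution with support $L$. We write $p_j=p(x_j)$ and $\Lambda_i=\sum_{j\le i}1/p_j$. Let $p^{(i)}$ be $p$ conditioned on $L\setminus\{x_i\}$. The input is a sequence of independent strings, and $\Pr$ and $\Pr_i$ denote probabilities when they are drawn from $p$ and from $p^{(i)}$ respectively. A string outside $L$ refutes $L$ at once, so we consider only inputs from $L$.

**Definition 1** A *$K$-state machine* is in one of $K$ states at the end of each stage. At stage $t$ it reads a string, moves to a new state, and either raises an *alarm* or does not. Its rule may be randomized. The rule may depend on the current state, the string read, the number $t$, and the stages at which earlier alarms were raised.

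An alarm corresponds to the output 0 in [KB92]. Our lower bounds do not require the rule to be computable. Throughout, $K\ge2$.

**Definition 2** A machine *accepts* $(L,p)$ if, under $p$, it raises finitely many alarms with probability one. It *meets the deadlines* $D_1\le D_2\le\cdots$ if it accepts $(L,p)$ and, for every $N$,

$$\lim_{i\to\infty}\Pr\nolimits_i[\text{an alarm is raised at some stage in }(N,D_i]]=1.$$

It meets them *surely* if, for every $N$, this probability equals 1 for all large $i$.

The quantifier on $N$ prevents a machine from profiting by early alarms that it raises regardless of the input.

The *window-based recognizer* with positive integer windows $\lambda_j$ waits $\lambda_j$ stages for $x_j$. If $x_j$ has appeared, it goes on to $x_{j+1}$. Otherwise it raises an alarm and tries $x_j$ again. This is a 2-state machine. By [KB92, Corollary 2], it accepts $(L,p)$ whenever

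$$\sum_j e^{-p_j\lambda_j}<\infty. \tag{1}$$

On an input without $x_i$, any $\sum_{j\le i}\lambda_j$ consecutive stages contain an alarm. So, under (1), it surely meets the deadlines $i+\sum_{j\le i}\lambda_j$.

**Definition 3** The distribution $p$ is *regular* if $p_1\ge p_2\ge\cdots$ and there is a $c>0$ with $p_{2i}\ge cp_i$ for all $i$.

For regular $p$, the last $\lceil i/2\rceil$ terms of $\Lambda_i$ are each at least $c/p_i$. From this and from iterating $p_{2i}\ge cp_i$, we get

$$1/p_i=O(\Lambda_i/i)\qquad\text{and}\qquad \Lambda_i=i^{O(1)}. \tag{2}$$

## 3 Queue-based Recognizers

Recording which of $K-1$ awaited strings have appeared takes $2^{K-1}$ states. However, a string usually appears near the beginning of its window, and the rest of the window only guards against bad luck. We can therefore afford to confirm the strings in order. It then suffices to remember the first unconfirmed one.

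Fix integers $0<d_1<d_2<\cdots$, and put $d_j=0$ for $j\le0$. The window of $x_j$ is the interval $(d_{j-K+1},d_j]$, of length $\lambda_j=d_j-d_{j-K+1}$. Windows are measured in a local time $\tau$, which stands still during alarms. The machine is shown in Figure 1. We say that it *fails at* $j$ if it ever raises an alarm with $u=j$.

```
τ := 0;  u := 1;
at each stage do
    begin
        read the next string x;
        if τ ≥ d_{u−K+1} and x = x_u then u := u + 1;
        if τ + 1 < d_u then τ := τ + 1
        else raise an alarm
    end.
```

Figure 1: The queue-based recognizer

**Proposition 1** *The queue-based recognizer is a $K$-state machine. On an input without $x_i$, fewer than $d_i$ stages pass without an alarm. If $p_u\ge q_j$ for all $u\le j$, then for every $0<\theta<1$,*

$$\Pr[\text{the machine fails at } j]\le\theta^{-K}e^{-(1-\theta)q_j\lambda_j}.$$

**Proof:** The value of $\tau$ is the number of stages without an alarm, so it need not be stored. Each instruction preserves the relation $d_{u-K}\le\tau<d_u$. If $k\ge1$ is such that $d_{k-1}\le\tau<d_k$, it follows that $k\le u\le k+K-1$. Hence $u-k$ can serve as the state. If $x_i$ never appears, then always $u\le i$, and so $\tau<d_i$.

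For the last assertion, consider the first moment at which $\tau=d_{j-K+1}$. (If there is none, there is no failure at $j$.) At that moment $u\ge j-K+2$. Call each of the next $\lambda_j$ stages *good* if $u$ increases in it or already exceeds $j$. While $u\le j$, the test $\tau\ge d_{u-K+1}$ succeeds. So each stage is good with conditional probability at least $q_j$, and the number $Y$ of good stages satisfies

$$E\,\theta^Y\le(1-(1-\theta)q_j)^{\lambda_j}.$$

A failure at $j$ cannot occur before the last of these stages, so it implies $Y\le K-2$. Markov's inequality applied to $\theta^Y$ gives the bound. ∎

In particular, the machine raises infinitely many alarms on every text for a proper sublanguage of $L$. Like the window-based recognizer, it needs only lower bounds on the probabilities.

**Theorem 1** *For regular $p$ and fixed $K$, a queue-based recognizer surely meets deadlines $D_i\le(1+o(1))\Lambda_i\ln i/(K-1)$.*

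**Proof:** Put $y_j=\ln j+(K+2)\ln\ln j$ for $j\ge3$, and let

$$d_j-d_{j-1}=\left\lceil\frac{y_{j+K}}{(K-1)\,p_{j+K}}\right\rceil\qquad(j\ge1).$$

Then $p_j\lambda_j\ge y_j$ for large $j$. By Proposition 1 with $q_j=p_j$ and $\theta=1/\ln j$, the probability of failure at $j$ is $O(1/(j\ln^2j))$. By the Borel–Cantelli lemma, with probability one the machine fails at only finitely many $j$. Each failure ends when $x_j$ next appears, which also happens with probability one. So the machine accepts $(L,p)$, and it surely meets $D_i=d_i+i$. Finally,

$$d_i\le i+\frac{y_{i+K}\Lambda_{i+K}}{K-1},$$

and $\Lambda_{i+K}=(1+o(1))\Lambda_i$ by (2). ∎

## 4 Small Perturbations

A machine need not treat strings individually. It could send a large set of strings along one transition, and try to detect the slight drop in the frequency of that transition when one of them is missing. The next proposition shows that few states do not suffice for this. It is a form of the coin theorem of [BV10, Ste13]. We include a proof, which follows their method of monotone rearrangement and random restriction.

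**Proposition 2** *Consider two time-inhomogeneous Markov chains $S_0,\ldots,S_T$ with the same initial distribution and at most $w$ states at each time, followed by one more transition to an output bit. Suppose that every transition probability of the second chain is between $1-\varepsilon$ and $1+\varepsilon$ times that of the first. Then, for every integer $\ell\ge1$, the probabilities of output 1 differ by at most*

$$(4\ell)^{w-1}\varepsilon+(w-1)\,T\,(3/4)^\ell.$$

**Proof:** We may fix the initial state. By complementing the output, it is enough to bound the second probability minus the first. We use induction on $w$. For $w=1$ only the last transition matters, and the claim is clear. Let $w\ge2$. We may assume $0<4\ell\varepsilon\le1$.

Write the two kernels at step $t$ as $P_t$ and $P_t+\varepsilon\Delta_t$. Then $P_t^1=P_t+\Delta_t$ and $P_t^0=P_t-\Delta_t$ are stochastic. Both chains apply $P_t^{b_t}$ for independent bits $b_t$. These are fair in the first chain, and equal 1 with probability $(1+\varepsilon)/2$ in the second. Every kernel is a mixture of maps, so by averaging we may suppose that $P_t^0,P_t^1$ are maps $f_t^0,f_t^1$.

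Exchanging $f_t^0(s)$ and $f_t^1(s)$ does not affect the first chain. Going backward in $t$, order the states at time $t$ by their probability of leading to output 1 in the second chain, and make exchanges so that $f_t^1(s)\ge f_t^0(s)$ for all $s$. This does not decrease the second probability.

Call a step $t\le T$ *relevant* if $f_t^0\ne f_t^1$. Two bijections, one pointwise at least the other, are equal. Hence, at a relevant step, one of the two maps has an image of size at most $w-1$.

Now *expose* each bit independently with probability $1/2$. An exposed bit is fair in both chains. An unexposed bit is fair in the first chain, and equals 1 with probability $(1+2\varepsilon)/2$ in the second. This gives the bits their correct laws. A *cut* is a relevant step whose bit is exposed and selects a map with image of size at most $w-1$. The relevant steps are cuts independently, each with probability at least $1/4$. Except with probability $T(3/4)^\ell$, there is thus a cut among any $\ell$ consecutive relevant steps.

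Condition on an exposure with this property, and observe the chains only at the start, at the cuts and at the output. The resulting chains have at most $w-1$ states at each time. Each of their transitions depends on at most $\ell$ unexposed bits. The ratios of their transition probabilities therefore lie between $(1-2\varepsilon)^\ell\ge1-4\ell\varepsilon$ and $(1+2\varepsilon)^\ell\le1+4\ell\varepsilon$. The induction hypothesis completes the proof. ∎

## 5 Extracting Windows

We now assign to each string a *share* of each stage, in such a way that the shares of a stage add up to at most $K-1$. The total share that a string receives before its deadline will play the role of its window.

The next proposition concerns a machine only up to its first alarm. The initial state may be random, and $L$ may be finite.

**Proposition 3** *Let a $K$-state machine have probability $\delta$ of ever raising an alarm under $p$. Let $0<\gamma\le1$, and let $A$ be a set of indices. For each $j\in A$, suppose that $p_j\le\gamma/8$ and that, under $p^{(j)}$, an alarm is raised by stage $D_j$ with probability $\beta_j\ge\delta+\gamma$. Put*

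$$c_j=(1-4p_j/\gamma)^{-2},\qquad \ell_j=\lceil4\ln(8KD_j/\gamma)\rceil,\qquad 
\varepsilon_j=\begin{cases}1/2&\text{if }\beta_j=1,\\ (\gamma/16)(4\ell_j)^{-K}&\text{otherwise.}\end{cases}$$

*Then there are numbers $\alpha_j\ge0$ such that*

$$\sum_{j\in A:\,D_j\le T}\alpha_j\le(K-1)T\ \text{ for every }T,\qquad\quad \sum_{j\in A}\varepsilon_j\,e^{-c_jp_j\alpha_j}\le\frac{4K^2}{\gamma^2}.$$

**Proof:** Let the first alarm send the machine to an extra absorbing state $\dagger$. Call the other $K$ states *live*.

We begin with a small change to the machine. If, under $p$, some state survives some stage with probability less than $\gamma/4$, we make it go to $\dagger$ on every input at that stage. This decreases no $\beta_j$. The original machine survives its first visit to such a state with probability less than $\gamma/4$, so the new alarm probability under $p$ is some $\delta'\le\delta+\gamma/4$.

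Let $S_0,S_1,\ldots$ be the resulting Markov chain under $p$, with kernels $P_t$ and laws $\nu_t$. For a live state $s$ that can survive stage $t$, we use the following quantities:

- $r_t(s,j)\le p_j$ is the probability, from $s$, of reading $x_j$ and surviving.
- $\pi_t(j\mid s)$ is the probability that $x_j$ was read, given survival from $s$. Thus $\pi_t(j\mid s)\le4p_j/\gamma\le1/2$ for $j\in A$.
- $\pi_t(j\mid s,s')$ is the probability that $x_j$ was read, given a transition from $s$ to the live state $s'$. It is defined when $P_t(s,s')>0$.

Define a kernel $Q_t^j$ by

$$Q_t^j(s,\dagger)=P_t(s,\dagger),\qquad Q_t^j(s,s')=P_t(s,s')\,\frac{1-\pi_t(j\mid s,s')}{1-\pi_t(j\mid s)}. \tag{3}$$

On the remaining states let it agree with $P_t$. This kernel raises alarms as under $p$. Given survival, it moves as under $p^{(j)}$.

Say that $j$ is *active* at stage $t$ if $\pi_t(j\mid s,s')>\varepsilon_j$ for some live $s,s'$. There are at most $K^2$ such pairs, so

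$$\sum_{j\text{ active at }t}\varepsilon_j\le K^2. \tag{4}$$

The *hybrid chain* for $j$ starts from $\nu_0$ and runs for $D_j$ stages. Its kernel $P_t^j$ is $Q_t^j$ if $j$ is active at $t$, and $P_t$ otherwise. Let $\mu_t^j$ be its law at time $t$.

**Claim 1** *For $j\in A$, we have $\mu_{D_j}^j(\dagger)\ge\delta'+\gamma/4$.*

**Proof:** If $j$ is inactive at $t$, both conditional probabilities in (3) are at most $\varepsilon_j\le 1/2$, since $\pi_t(j\mid s)$ is an average of the numbers $\pi_t(j\mid s,s')$. Therefore, at every stage, each entry of $Q_t^j$ is between $1-\varepsilon_j$ and $1+2\varepsilon_j$ times that of $P_t^j$.

Suppose that $\beta_j=1$. A path of live states that is possible for the hybrid chain is possible for the kernels $Q_t^j$, and hence for the machine under $p^{(j)}$. No such path lasts $D_j$ stages, so $\mu_{D_j}^j(\dagger)=1\ge\delta+\gamma$.

Otherwise, first compare the machine under $p^{(j)}$ with the chain that uses $Q_t^j$ throughout. Given survival, they have the same transitions. At each state and stage, the alarm probability of the second is at least $1-p_j$ times that of the first. Couple them along a common path, deciding the alarms by common uniform variables. When the first raises its alarm, the second has done so too with probability at least $1-p_j$. So the second reaches $\dagger$ by stage $D_j$ with probability at least $\beta_j-\gamma/8$.

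By Proposition 2 with $w=K+1$, passing to the hybrid chain loses at most

$$(4\ell_j)^K\,2\varepsilon_j+KD_j(3/4)^{\ell_j}\le\gamma/8+\gamma/8.$$

What remains is at least $\delta+5\gamma/8\ge\delta'+\gamma/4$. ∎

For a function $\phi$ on the $K+1$ states, put

$$\|\phi\|_t^2=E\,\phi(S_t)^2,\qquad \mathcal E_t(\phi)=E\,\mathrm{Var}(\phi(S_t)\mid S_{t-1}).$$

Then

$$\|\phi\|_t^2=\|P_t\phi\|_{t-1}^2+\mathcal E_t(\phi). \tag{5}$$

**Claim 2** *There are shares $a_t(j)\ge0$ with $\sum_{j\in A}a_t(j)\le K-1$ such that, for all $\phi$,*

$$\|Q_t^j\phi-P_t\phi\|_{t-1}^2\le c_jp_j\,a_t(j)\,\mathcal E_t(\phi).$$

**Proof:** Let $m(s)$ be the mean of $\phi$ at the next state, given survival from $s$. Let $m_j(s)$ be this mean given also that $x_j$ was read. Define the quadratic forms

$$\mathcal F_j(\phi)=\sum_s\nu_{t-1}(s)\,r_t(s,j)\,(m_j(s)-m(s))^2,\qquad \mathcal F=\sum_{j\in A}\mathcal F_j,$$

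where $s$ ranges over the live states with $r_t(s,j)>0$. By the law of total variance, applied first to survival and then to the string read, $\mathcal F\le\mathcal E_t$. From (3),

$$Q_t^j\phi(s)-P_t\phi(s)=-\frac{r_t(s,j)}{1-\pi_t(j\mid s)}\,(m_j(s)-m(s))$$

at these states, and the difference is zero elsewhere. Hence $\|Q_t^j\phi-P_t\phi\|_{t-1}^2\le c_jp_j\,\mathcal F_j(\phi)$.

The form $\mathcal F$ does not involve $\phi(\dagger)$, and it vanishes when $\phi$ is constant on the live states. So its rank is some $k\le K-1$. Every $\mathcal F_j$ vanishes on the null space of $\mathcal F$. Take an $\mathcal F$-orthonormal basis $\phi_1,\ldots,\phi_k$ of the quotient by that null space, and put

$$a_t(j)=\mathcal F_j(\phi_1)+\cdots+\mathcal F_j(\phi_k).$$

These numbers add up to $k$. The largest eigenvalue of a positive semidefinite form is at most its trace, so $\mathcal F_j\le a_t(j)\,\mathcal F\le a_t(j)\,\mathcal E_t$. ∎

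Set $\alpha_j=\sum_{t\le D_j}a_t(j)$. The first inequality of the proposition is then immediate.

For the second, fix $j\in A$. Let $g_t=c_jp_ja_t(j)$ if $j$ is active at $t$, and $g_t=0$ otherwise. Let $G_t=\prod_{v\le t}(1+g_v)$. By Claim 2,

$$\|P_t^j\phi-P_t\phi\|_{t-1}^2\le g_t\,\mathcal E_t(\phi). \tag{6}$$

We write $\mu_t^j(\phi)$ for the mean of $\phi$ under $\mu_t^j$.

**Claim 3** *For all $t\le D_j$ and all $\phi$, we have $|\mu_t^j(\phi)|\le\sqrt{G_t}\,\|\phi\|_t$.*

**Proof:** This holds at $t=0$ because $\mu_0^j=\nu_0$. By (6), the Cauchy–Schwarz inequality and (5),

$$\|P_t^j\phi\|_{t-1}\le\|P_t\phi\|_{t-1}+\sqrt{g_t\,\mathcal E_t(\phi)}\le\sqrt{1+g_t}\;\|\phi\|_t.$$

Since $\mu_t^j(\phi)=\mu_{t-1}^j(P_t^j\phi)$, the claim follows by induction. ∎

Let $V_t(s)$ be the probability under $p$ of eventually reaching $\dagger$ from state $s$ at time $t$. Then $V_{t-1}=P_tV_t$, and $V_t(S_t)$ is a martingale with values in $[0,1]$. Its increments have variances $\sigma_t^2=\mathcal E_t(V_t)$, so $\sum_t\sigma_t^2\le1/4$.

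We have $\mu_0^j(V_0)=\delta'$ and $\mu_{D_j}^j(V_{D_j})\ge\mu_{D_j}^j(\dagger)$. Telescoping, and using Claim 1, Claim 3 and (6), we obtain

$$\frac\gamma4\le\sum_{t\le D_j}\mu_{t-1}^j\big(P_t^jV_t-P_tV_t\big)\le\sum_{t\le D_j}\sqrt{G_{t-1}g_t}\;\sigma_t.$$

Only the stages at which $j$ is active contribute. Moreover,

$$\sum_{t\le D_j}G_{t-1}g_t=G_{D_j}-1\le e^{c_jp_j\alpha_j}.$$

The Cauchy–Schwarz inequality now gives

$$e^{-c_jp_j\alpha_j}\le\frac{16}{\gamma^2}\sum_{t:\ j\text{ active at }t}\sigma_t^2.$$

Multiply by $\varepsilon_j$, sum over $j\in A$, and use (4). ∎

Claim 2 has two antecedents. Trace bounds on the information in a quantized sample are a standard tool in distributed inference [ACT20, BHO20]. Applied to each state separately, they would allow about $K^2$ shares per stage; measuring only the law of the current state brings this down to $K-1$. When transitions are rare, $\mathcal E_t$ is essentially the energy of an electrical network on the states, and the count of shares is Foster's identity for effective resistances [Fos49].

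We can now state the converse to condition (1).

**Theorem 2** *Let $p$ be any distribution with support $L$. If a $K$-state machine meets the deadlines $D_i$, then there are real numbers $\lambda_j\ge0$ such that*

$$\sum_{j\le i}\lambda_j\le(K-1+o(1))\,D_i\qquad\text{and}\qquad\sum_j\frac{e^{-p_j\lambda_j}}{(1+\ln D_j)^K}<\infty.$$

*If it meets them surely, then the $\lambda_j$ can be chosen to satisfy (1) as well.*

**Proof:** Since the machine accepts $(L,p)$, the probability of an alarm after stage $N$ tends to 0. So there are an $N$ and a pattern $h$ of alarms in the first $N$ stages, of positive probability, given which a later alarm has probability at most $1/3$. Consider the machine from stage $N$ on, given $h$, with its initial state drawn from the conditional law under $p$.

The laws of the first $N$ inputs under $p$ and $p^{(j)}$ differ in total variation by at most $Np_j$, which tends to 0. Hence, for each possible initial state $s$, the $\Pr_j$-probability of $h$ together with $s$ tends to a positive limit. By Definition 2, the probability $\beta_j$ of an alarm within $D_j$ further stages then tends to 1. In the sure case it equals 1 for all large $j$.

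Apply Proposition 3 with $\gamma=1/3$ to the set $A$ of all sufficiently large $j$. Put $\lambda_j=c_j\alpha_j$ for $j\in A$, and $\lambda_j=0$ otherwise. The first assertion follows because $c_j\to1$ and $D_i\to\infty$. The others follow because $\varepsilon_j=\Omega((1+\ln D_j)^{-K})$, and $\varepsilon_j=1/2$ in the sure case. ∎

**Corollary 1** *For every $p$, if a $K$-state machine surely meets the deadlines $D_i$, then some window-based recognizer surely meets deadlines of at most $(K-1+o(1))D_i$.*

**Proof:** Use the windows $\lfloor\lambda_j\rfloor+1$. By (1), $\lambda_j\to\infty$. The resulting deadlines are therefore at most $2i+\sum_{j\le i}\lambda_j=(1+o(1))\sum_{j\le i}\lambda_j$. ∎

For $K=2$ nothing is lost asymptotically, whatever the distribution. We make no claim that the extracted windows are computable.

## 6 Optimal Deadlines

**Theorem 3** *Let $p$ be regular and $K\ge2$ fixed. Any deadlines met by a $K$-state machine satisfy*

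$$D_i\ge(1-o(1))\,\frac{\Lambda_i\ln i}{K-1}.$$

*Conversely, deadlines asymptotic to $\Lambda_i\ln i/(K-1)$ are surely met by a deterministic $K$-state machine.*

**Proof:** In view of Theorem 1, only the lower bound remains. Take the $\lambda_j$ of Theorem 2 and fix $0<\eta<1$. We need consider only those $i$ with $D_i\le\Lambda_i\ln i$. For these, (2) gives $\ln D_j=O(\ln i)$ for all $j\le i$, and so

$$\sum_{j\le i}e^{-p_j\lambda_j}=O(\ln^Ki).$$

Hence $p_j\lambda_j<(1-\eta)\ln i$ for only $O(i^{1-\eta}\ln^Ki)=o(i)$ indices $j\le i$. By (2), these indices contribute $o(\Lambda_i)$ to $\Lambda_i$. Summing over the others,

$$(K-1+o(1))\,D_i\ge\sum_{j\le i}\lambda_j\ge(1-\eta-o(1))\,\Lambda_i\ln i.$$

Since $\eta$ is arbitrary, the theorem follows. ∎

For example, under Zipf's law $p_j=Cj^{-z}$ with $z>1$, the optimal deadline is asymptotic to

$$\frac{i^{z+1}\ln i}{C(z+1)(K-1)}.$$

The windows $(1+\epsilon)(\ln j)/p_j$ suggested in [KB92] are within the factor $1+\epsilon$ of the best that any one-bit machine can do.

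The lower bound also applies to learners. Suppose that a learner has $K$ states in addition to the clock and its own past conjectures, and converges to an index for $L$ with probability one under $p$. Suppose also that its conjecture at stage $D_i$ is correct under $p^{(i)}$ with probability tending to 1. In the proof of Theorem 2, take $h$ to be a history of conjectures that ends with an index for $L$ and is followed by a mind change with probability at most $1/3$. If every later mind change is called an alarm, the rest of the argument is unchanged.

We turn finally to the finite problem, where $K$ may grow. Let $T(n,K)$ be the least $T$ for which some $K$-state machine, within $T$ stages, raises an alarm

1. with probability at most $1/3$ when the input is uniform on $n$ given strings, and
2. with probability at least $2/3$ when it is uniform on any $n-1$ of them.

Define $T^*(n,K)\ge T(n,K)$ in the same way, with $2/3$ replaced by 1. A zero-error collector in the sense of [RZ20] gives a machine of the second kind: count "stopped" as a state, and raise an alarm at the last stage unless that state has been reached.

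**Theorem 4** *Let $n\to\infty$ and $K=K(n)\ge2$. If $K=o(\log n)$, then*

$$T^*(n,K)=(1+o(1))\,\frac{n^2\ln n}{K-1}.$$

*If $K=o(\log n/\log\log n)$, the same formula holds for $T(n,K)$.*

**Proof:** Fix $\eta>0$. Run the queue-based recognizer for $d_n$ stages with

$$d_j=(j+K-2)\left\lceil\frac{(1+\eta)\,n\ln n}{K-1}\right\rceil\qquad(j\ge1),$$

letting $u$ stay at $n+1$ once it gets there. If a string is absent, an alarm is certain. Every window has length at least $(1+\eta)n\ln n$. Fix $\theta$ with $(1-\theta)(1+\eta)>1$. By Proposition 1, the probability of a false alarm is at most $\theta^{-K}n^{1-(1-\theta)(1+\eta)}$, which tends to 0 when $K=o(\log n)$. This proves the upper bounds.

For the lower bounds, take a machine that works in $T\le n^3$ stages, and let it raise no alarm afterward. Apply Proposition 3 with $\gamma=1/3$, $p_j=1/n$ and $D_j=T$. Let $\varepsilon$ be the least of the $\varepsilon_j$. By convexity of the exponential,

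$$n\,\varepsilon\,\exp\!\Big(-(1+o(1))\frac{(K-1)T}{n^2}\Big)\le36K^2.$$

That is,

$$T\ge(1-o(1))\,\frac{n^2}{K-1}\,\ln\frac{n\varepsilon}{36K^2}.$$

For $T^*$ we have $\varepsilon=1/2$. For $T$ we have $\ln(1/\varepsilon)=O(K\log\log n)$. In the stated ranges, the last logarithm is therefore $(1-o(1))\ln n$. ∎

## 7 Conclusion

We have determined how fast a finite-state recognizer can use indirect negative evidence when the distribution is regular. Waiting for one string at a time is asymptotically the best use of one bit, and each further state is worth one further window. No fixed number of states removes the logarithmic factor in the window lengths.

Theorem 2 holds for all distributions, but our matching construction serves the strings in order of decreasing probability. We do not know whether the full speed-up of $K-1$ can be attained when strings of very different probabilities have similar deadlines. It also remains open whether the two-sided formula in Theorem 4 extends to all $K=o(\log n)$.
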